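# The Regret Cost of Exact Replay in Adaptive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a learner collects its own data, deleting an observation and retraining on the fixed log (replay) generally gives a different answer from deleting it and letting the learner collect data again (intervention). We ask how much regret a learner must accept to make the two agree exactly. For $K$-armed bandits with horizon $T$ and deletions of up to $k$ occurrences, the minimax regret is $\sqrt{KT}+(KkT)^{1/3}$ up to logarithmic factors, for both stochastic and oblivious adversarial rewards. In the stochastic case our bounds match up to constants for every fixed $K$. They also match uniformly in $K$ once $k\ge\sqrt{KT\log K}$, where the rate is $(KkT\log K)^{1/3}$.

## 1 Introduction

Data attribution measures what a training observation contributed by asking what would have been learned without it. For a learner that chooses its own data, Rege [1] separates two versions of this question. Replay sends the perturbed learner through the log that was actually collected. Conditional intervention keeps the realized prefix and lets the perturbed learner gather a new future. Only replay can be computed by retraining on the log, and Rege shows that its answer can have the wrong sign.

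A two-armed bandit shows where the difficulty lies. Suppose a learner abandons arm 2 once the evidence against it crosses a threshold. Without one of its observations, it might have wanted a few more pulls of that arm, and the log does not contain them. Collecting extra pulls does not obviously help. If the learner also learns from them, then its perturbed copy may want further pulls in turn.

The gap between the two targets therefore depends on how the learner is designed. This raises a question that the analysis of a fixed learner leaves open: *how well can one learn while keeping replay exactly equal to intervention?*

Call a learner $k$-exact if the targets agree for every deleted group of at most $k$ occurrences. We show that the best regret of such a learner is
$$
\widetilde\Theta\big(\sqrt{KT}+(KkT)^{1/3}\big).
$$
Up to logarithms, exact replay costs nothing for single occurrences or for groups of size up to $\sqrt{KT}$. Beyond that size the regret grows as $k^{1/3}$. Exactness for all groups forces the $T^{2/3}$ regret of non-adaptive exploration.

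The following heuristic explains the exponent. Sampling each arm at rate $\gamma$ leaves an estimation cost of about $\sqrt{T/\gamma}$. Deleting $k$ rounds can conceal a gap $\Delta$ for about $k/\Delta$ rounds. The learner must keep sampling the bad arms for that long on behalf of its perturbed copies, at total cost $K\gamma k$. Optimizing over $\gamma\le1/K$ gives the rate.

Section 2 discusses earlier work and Section 3 defines exactness. Section 4 gives the lower bound. Sections 5 and 6 construct learners for stochastic and adversarial rewards. The proofs are in the appendices.

## 2 Related work

Influence functions, Data Shapley and SGD-based attribution treat the data source as fixed [2, 3, 4]. Our starting point is the adaptive formulation of [1]. That paper proves equality of the targets when future data do not depend on the learner. It also bounds their first-order gap for a two-armed learner with step size $\eta$, by a quantity of order $\eta^2T^2$ once the horizon is made explicit. Gould et al. [5] compute a first-order correction for the change in future data, and Liu et al. [6] bound the effect of that change under smoothness assumptions. These works take the learner as given. Here the learner is chosen, the perturbation is finite, and the error must be zero.

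Exact unlearning is the closest design problem. Nguyen-Tang and Arora [7] obtain low-regret reinforcement learners that can remove an episode exactly. When their coupling fails, they retrain through an environment oracle, which replay cannot do. Replicable bandits [8] reproduce their actions with high probability, whereas we allow actions to change and permit no failure probability. Luu [9] finds cube-root regret terms under joint differential privacy. That lower bound, like ours, plays a costly gap against a smaller gap that must be resolved, but it links the two through privacy.

Learning only from non-adaptive exploration is a classical device [10]. Babaioff et al. [11] and Devanur and Kakade [12] showed that deterministic truthful auctions are forced into a separation of this kind, with regret $T^{2/3}$. Our case $k=T$ is an analogue for attribution. We know of no earlier regret lower bound for exact replay, or of a characterization in $k$.

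Several tools are borrowed. Rejection sampling from logs is used for offline evaluation in [13]. Our learners use successive elimination [14], consistency tests and negative regret as in best-of-both-worlds algorithms [15, 16], and geometrically subsampled layers as in corruption-robust bandits [17]. The multi-scale mirror descent of Section 6 and its switching analysis follow [18, 19].

## 3 Problem Formulation

### 3.1 Bandit learners with weighted updates

Fix integers $T\ge K\ge2$ and $1\le k\le T$, all known to the learner. We work in the action-only class of [1], with interactions $Z_t=(X_t,A_t,R_t)$. The context $X_t$ is a logged random seed, drawn independently from a finitely supported law $\xi$ chosen by the learner. In state $\theta_t$, the learner draws $A_t\sim\pi_{\theta_t}(\cdot\mid X_t)$ and receives $R_t=r_t(A_t)\in\{0,1\}$. It starts from a fixed $\theta_1$ and updates with weight $w_t\ge0$:
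$$
\theta_{t+1}=U(\theta_t,Z_t,w_t),\qquad U(\theta,z,0)=\theta. \tag{1}
$$
The baseline run has all weights equal to one.

The state space is arbitrary and may include a clock, but a deleted round leaves no trace. Some such convention is needed, since a learner that noticed deletions could make the targets agree by freezing forever. Under (1), an online run with a fixed set of rounds deleted is an ordinary run on the remaining rounds.

In the Bernoulli environment $\mu\in[0,1]^K$, the entries $r_t(a)$ are independent with means $\mu_a$. The baseline states then form a Markov chain, whose kernel we write as $P_\mu$. The regret is $\mathbb E_\mu\sum_t(\max_a\mu_a-\mu_{A_t})$. For a fixed reward table $r$, the regret is $\max_a\sum_tr_t(a)-\mathbb E\sum_tR_t$.

### 3.2 Replay and conditional intervention for groups

Let $S\subseteq[T]$ be nonempty and let $t=\max S$. Write $\theta^S_s$ for the states obtained by applying (1) to the baseline log, with weight zero on $S$ and one elsewhere. As in [1], we condition on the prefix $h=z_{1:t}$ that identifies the occurrences being attributed. For a function $F$ of the later checkpoints, define
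$$
\Psi^{\rm rep}_S(F;h)=\mathbb E_\mu\big[F(\theta^S_{t+1},\dots,\theta^S_{T+1})\mid Z_{1:t}=h\big],
\qquad
\Psi^{\rm int}_S(F;h)=\mathbb E\,F(\vartheta_{t+1},\dots,\vartheta_{T+1}),
$$
where $\vartheta$ is a $P_\mu$-chain started at $\theta^S_{t+1}(h)$. For $S=\{t\}$ and $F$ depending on the last state, these are the expected replay and interventional targets of [1] at $\epsilon=-1$.

**Definition.** A learner is *$k$-exact* if $\Psi^{\rm rep}_S(F;h)=\Psi^{\rm int}_S(F;h)$ for every $\mu$, every $S$ with $1\le|S|\le k$, every $h$ of positive probability and every $F$. Let $\mathcal R^*(K,T,k)$ be the infimum, over $k$-exact learners, of the worst-case Bernoulli regret.

### 3.3 Example: exploration at a fixed rate

Suppose the seed orders a pull of each arm with probability $\gamma$, and the learner ignores all other rewards. The data entering its state are then exogenous, so it is $T$-exact. This learner pays order $K\gamma T$ for exploration even when the best arm is obvious. To do better, a learner must let its data decide when exploration stops.

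## 4 What Exact Replay Requires

### 4.1 The coverage condition

Let $\bar\pi_\theta(a)=\sum_x\xi(x)\pi_\theta(a\mid x)$ be the probability of playing $a$ in state $\theta$. Define a signed measure on states and its size by
$$
D_a(\theta,\cdot)=\sum_x\xi(x)\pi_\theta(a\mid x)\big[\delta_{U(\theta,(x,a,1),1)}-\delta_{U(\theta,(x,a,0),1)}\big],
\qquad u_a(\theta)=\tfrac12\|D_a(\theta,\cdot)\|_1 .
$$
The *reading rate* $u_a(\theta)\le\bar\pi_\theta(a)$ measures how strongly the next state depends on the reward of arm $a$.

**Proposition 1 (Coverage).** *Consider a $k$-exact learner, a set $S$ with $|S|\le k$ and $t=\max S<T$, and a prefix $h$ of positive probability in some Bernoulli environment. For every arm $a$,*
$$
\bar\pi_{\theta_{t+1}(h)}(a)\ \ge\ u_a\big(\theta^S_{t+1}(h)\big).
$$

The baseline must play each arm as often as any perturbed copy reads it. In particular, suppose a $1$-exact learner reads everything it plays, so that $u_a(\theta)=\bar\pi_\theta(a)$. Taking $S=\{t\}$ gives $\bar\pi_{\theta_{t+1}}\ge\bar\pi_{\theta_t}$ coordinatewise. Both are probability vectors, so the action law never changes and the worst-case regret is linear. The mirror-descent learner of [1] reads everything and does change its action law, so no positive step size makes it exact.

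### 4.2 The lower bound

**Theorem 1 (Cost of exactness).** *There is a universal $c>0$ such that*
$$
\mathcal R^*(K,T,k)\ \ge\ c\Big(\sqrt{KT}+\min\big\{k,\ (KkT\log K)^{1/3}\big\}\Big).
$$

The proof runs the learner in an environment where one arm leads by about $k/T$. For each of about half the arms, rejection sampling finds a deletion set that makes this arm appear slightly best. The corresponding perturbed copy must read the arm often. By coverage, the single baseline run pays for all of these copies.

## 5 Exact Replay by Design

### 5.1 Reading and probing

In a *stream learner*, each seed is either blank or names a *stream* $m$, which has an associated arm $a(m)$. Each state specifies two sets of streams, $\mathrm{Read}(\theta)\subseteq\mathrm{Probe}(\theta)$. If the seed is a probed stream, the learner plays its arm. The update ignores the action, and it ignores the reward unless the seed is a read stream.

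Given the seeds and the reward table, the states of an online run with weights $w$ are therefore determined. We denote them by $\tilde\theta^w_t$.

Call $w$ *admissible* if $\sum_t|w_t-1|\le k$ and either all $w_t\le1$ or all $w_t\ge1$. This includes deletions of up to $k$ rounds and the one-coordinate perturbations of [1] with $-1\le\epsilon\le k$.

**Proposition 2 (Pathwise exactness).** *Suppose that, for all seeds, reward tables, admissible $w$ and rounds $t$,*
$$
\mathrm{Read}(\tilde\theta^w_t)\subseteq\mathrm{Probe}(\tilde\theta^{\mathbf 1}_t). \tag{2}
$$
*Then replaying the baseline log with any admissible $w$ produces exactly $\tilde\theta^w_1,\dots,\tilde\theta^w_{T+1}$. In particular, the learner is $k$-exact.*

We call such a learner *pathwise $k$-exact*. One replay returns the same states that a rerun with the same seeds and reward table would return. The perturbation may still change future actions, but only in rounds whose rewards the perturbed learner ignores.

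### 5.2 Counts and audits

Given a logarithmic factor $\ell\ge1$, both of our learners use the parameters
$$
b=\max\{k,\,120\sqrt{KT\ell}\},\qquad Q=(KbT\ell)^{1/3},\qquad\gamma=\frac{Q}{Kb}. \tag{3}
$$
They keep a clock $n(t)=\sum_{s\le t}w_s$. For each stream $m$, they also keep
$$
N_m(t)=\frac1{\xi(m)}\sum_{s\le t}w_s\mathbf 1\{X_s=m\},\qquad
Y_m(t)=\frac1{\xi(m)}\sum_{s\le t}w_s\mathbf 1\{X_s=m,\ m\text{ is read in round }s\}R_s .
$$
For the analysis, let $Y^\circ_m(t)=\xi(m)^{-1}\sum_{s\le t}w_s\mathbf 1\{X_s=m\}r_s(a(m))$. Our read sets only shrink, so $Y_m=Y^\circ_m$ for as long as $m$ is read.

Deleting $k$ rounds could move $Y_m$ by $k/\xi(m)$, which is too much. The learners therefore *audit* the difference $N_m-n$ and stop reading if it is large. Let primes denote a run with admissible weights. If $|N_m-n|\le e$ at time $t$ in both runs, then
$$
|Y^{\circ\prime}_m(t)-Y^\circ_m(t)|\le|N'_m(t)-N_m(t)|\le2e+k. \tag{4}
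$$
The first inequality holds because all weight changes have the same sign.

### 5.3 Elimination with delayed release

Take $\ell=\log(4K)$. There is one stream per arm, with probability $\gamma$. Initially every arm is active, with interval $I_a=[0,1]$ and elimination time $\tau_a=\infty$.

The learner reads the active arms and probes the arms with $n<2\tau_a$. When the seed is not probed, it plays an active arm with the largest $Y_a$. After updating its counts, it takes three steps.

1. For each active $a$, it intersects $I_a$ with $\{\beta:|Y_a-n\beta|\le b\}$.
2. If some $I_a$ is empty or some $|N_a-n|>b$, it *halts*. From then on it reads nothing and updates only its clock.
3. Otherwise it eliminates each active $a$ with $\max_{c\text{ active}}Y_c-Y_a\ge32b$, and sets $\tau_a=n$.

**Theorem 2 (Stochastic rewards).** *This learner is pathwise $k$-exact. For a universal $C$, its regret in every Bernoulli environment is at most*
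$$
C\big(\sqrt{KT\log K}+(KkT\log K)^{1/3}\big).
$$

The interval test ends the regress described in the introduction. If the baseline eliminates an arm at time $\tau$, any perturbed copy still reading that arm has seen a substantial gap. By time $2\tau$, either that gap has grown enough to eliminate the arm, or the copy has failed a test. In both cases it needs no more data from the arm.

**Corollary 1 (Sharp rates).** *For every fixed $K$, we have $\mathcal R^*(K,T,k)=\Theta(\sqrt T+(kT)^{1/3})$. For $k\ge\sqrt{KT\log K}$, we have $\mathcal R^*(K,T,k)=\Theta((KkT\log K)^{1/3})$ with universal constants.*

This follows by comparing Theorems 1 and 2.

## 6 Exact Replay under Adversarial Rewards

For an arbitrary reward table, an arm that falls behind may later become the best. We handle this without ever increasing a reading rate.

Let $J=\lceil\log_2T\rceil$, $W=K(J+1)$, $M=2(J+3)$ and $\ell=\log(4WT)$. There are $W$ streams $(a,j)$, with levels $0\le j\le J$. Stream $(a,j)$ has arm $a$, probability $\gamma_j=2^{-j}\gamma$ and scale $b_j=2^jb$. It also has a score $\sigma_{a,j}$, initially $-M$.

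**Reading rule.** Stream $(a,j)$ is read if $\sigma_{a,j}<j+1$ and probed if $\sigma_{a,j}<j+2$. After updating its counts, the learner halts if some $|N_{a,j}-n|>b_j$. Once halted, it reads nothing and probes everything. Otherwise it sets
$$
\sigma_{a,j}(t)=\max\Big\{\sigma_{a,j}(t-1),\ \max_{i>j,\ c\in[K]}\min\Big\{\frac{Y_{c,i}(t)-Y_{a,i}(t)}{6b_i}-M,\ -\sigma_{c,i}(t-1)\Big\}\Big\}. \tag{5}
$$
An arm thus loses its faster streams when a slower stream shows it trailing another arm. The inner minimum limits the influence of a stream that is itself close to being dropped.

**Playing rule.** Let $\alpha_t$ be the conditional probability that the seed in round $t$ is not probed. In that event the learner plays the arm of a stream drawn from a distribution $p_t$. For $m=(a,j)$, put $\eta_m=2^{-j}\ell/Q$ and
$$
\hat c_t(m)=\begin{cases}\alpha_t(1-R_t)\mathbf 1\{X_t=m\}/\gamma_j&\text{if $m$ is read in round $t$},\\ \alpha_t&\text{otherwise.}\end{cases}
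$$
Let $\mathcal P$ be the set of distributions on streams with all entries at least $1/(WT)$, and let $v^m=(1-1/T)e_m+\mathbf 1/(WT)\in\mathcal P$. Starting from $p_1=v^{(1,0)}$, the learner updates
$$
p_{t+1}=\arg\min_{p\in\mathcal P}\ w_t\langle p,\hat c_t\rangle+\mathcal D(p,p_t),
\qquad
\mathcal D(v,p)=\sum_m\frac{v_m\log(v_m/p_m)-v_m+p_m}{\eta_m}.
$$

**Theorem 3 (Adversarial rewards).** *This learner is pathwise $k$-exact. For a universal $C$, its regret on every fixed reward table is at most*
$$
C\big(\sqrt{KT}+(KkT)^{1/3}\big)\log^{5/2}T.
$$

An arm is read slowly only after it has fallen far behind. If it later takes the lead, following its recovery earns negative regret, which pays for the noisier estimates.

A guarantee for all tables implies the same guarantee in Bernoulli environments. Theorem 1 therefore shows that this rate is optimal up to the logarithmic factor.

## 7 Conclusion

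Replay can equal intervention for a learner with nearly minimax regret, provided the learner collects some data that it does not read. For groups of size $k$, the resulting regret is $\widetilde\Theta(\sqrt{KT}+(KkT)^{1/3})$.

A factor of at most $\sqrt{\log K}$ remains open for small $k$ in the stochastic case, as do the logarithms in Theorem 3. The lower bound uses exactness for every prefix and every functional of the checkpoints. It does not address approximate replay or agreement for one chosen functional. The upper bounds require rewards that do not react to past actions.

## A Proofs for Section 4

### A.1 Proof of Proposition 1

Write $\theta=\theta_{t+1}(h)$ and $\theta'=\theta^S_{t+1}(h)$. The prefix $h$ has positive probability for every $\mu\in(0,1)^K$. For all such $\mu$, exactness says that the conditional law of $\theta^S_{t+2}$ is $P_\mu(\theta',\cdot)$. Both laws are affine in $\mu$. Comparing the coefficients of $\mu_a$ gives
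$$
\sum_x\xi(x)\pi_\theta(a\mid x)\big[\delta_{U(\theta',(x,a,1),1)}-\delta_{U(\theta',(x,a,0),1)}\big]=D_a(\theta',\cdot).
$$
The left side has $\ell_1$-norm at most $2\bar\pi_\theta(a)$, and the right side has norm $2u_a(\theta')$. ∎

### A.2 Proof of Theorem 1

Let $\mathcal R$ be the worst-case Bernoulli regret of a $k$-exact learner. For $T\ge K$, every learner has regret at least a universal constant times $\sqrt{KT}$ in some Bernoulli environment [20, proof of Theorem 5.1]. It therefore suffices to assume $0<\mathcal R\le k/96$ and prove $\mathcal R^3\ge c'KkT\log K$ for a universal $c'>0$. Put
$$
n=\lfloor T/2\rfloor\ge T/3,\qquad\delta=12\mathcal R/T,\qquad\Delta=k/(8T),
$$
so that $\delta\le\Delta\le1/8$. Let $\mu^0=(\frac12,\dots,\frac12)$ and $\mu^a=\mu^0+\delta e_a$.

**Step 1: Information is bounded by the reading rate.** We have $P_{\mu^a}=P_{\mu^0}+\delta D_a$. The definition of $D_a$ also gives $P_{\mu^0}\ge\frac12|D_a|$ entrywise. Bounding relative entropy by the $\chi^2$-divergence,
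$$
\mathrm{KL}\big(P_{\mu^a}(\theta,\cdot)\,\|\,P_{\mu^0}(\theta,\cdot)\big)\le\delta^2\sum_y\frac{D_a(\theta,y)^2}{P_{\mu^0}(\theta,y)}\le4\delta^2u_a(\theta).
$$

**Step 2: Low regret requires reading.** Let $f_a=\frac1n\sum_{i\le n}\bar\pi_{\theta_i}(a)$, a $[0,1]$-valued function of the state path. The regret under $\mu^a$ is at least $n\delta(1-\mathbb E_{\mu^a}f_a)$, so $\mathbb E_{\mu^a}f_a\ge3/4$.

Let $\mathcal A$ consist of the $\lfloor K/2\rfloor$ arms with the smallest $\mathbb E_{\mu^0}f_a$. Since $\sum_af_a=1$, each of them has $\mathbb E_{\mu^0}f_a\le2/(K+2)$. The chain rule for the state chain and data processing give, for $a\in\mathcal A$,
$$
4\delta^2\,\mathbb E_{\mu^a}\sum_{i\le n}u_a(\theta_i)\ \ge\ \mathrm{kl}\Big(\frac34,\frac2{K+2}\Big)\ \ge\ c_0\log K. \tag{6}
$$
Here $\mathrm{kl}$ is binary relative entropy. A universal $c_0>0$ exists because the middle term is positive for $K\ge2$ and asymptotic to $\frac34\log K$.

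**Step 3: Deletions simulate another environment.** Fix $a_0\notin\mathcal A$ and let $\mu^*=\mu^0+\Delta e_{a_0}$. Fix $a\in\mathcal A$. Comparing the reward probabilities arm by arm shows that $(1-2\Delta)P_{\mu^a}\le P_{\mu^*}$.

Run the baseline in $\mu^*$, and let $V_1,\dots,V_T$ be independent uniform variables on $[0,1]$, independent of the run. Define a shadow process with $\varphi_1=\theta_1$. In round $t$ it proposes $y_t=U(\varphi_t,Z_t,1)$. It sets $\varphi_{t+1}=y_t$ if
$$
V_t\le(1-2\Delta)\frac{P_{\mu^a}(\varphi_t,y_t)}{P_{\mu^*}(\varphi_t,y_t)},
$$
with $0/0=0$. Otherwise it deletes round $t$ and sets $\varphi_{t+1}=\varphi_t$. Define an ideal process in the same way, but with $y_t$ drawn afresh from $P_{\mu^*}(\varphi_t,\cdot)$.

The two processes have the same law through the $k$-th deletion. Indeed, until the first deletion the proposals are the baseline states. Suppose the $i$-th deletion, with $i<k$, occurs in round $t$, and condition on $(Z_{1:t},V_{1:t})$. This fixes a deleted set $S$ with $\max S=t$, and leaves the future log with its conditional law given $Z_{1:t}$. By exactness, $(\theta^S_s)_{s>t}$ is then a $P_{\mu^*}$-chain started at $\varphi_{t+1}$. Its successive states are the proposals up to and including the next deletion. The claim follows by induction on $i$.

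In each round, the ideal process accepts a move to $y$ with probability $(1-2\Delta)P_{\mu^a}(\varphi_t,y)$. It is thus a $P_{\mu^a}$-chain delayed by an independent sequence of i.i.d. Bernoulli$(2\Delta)$ deletions.

The expected number of deletions is $k/4$, so with probability at least $1/2$ there are fewer than $k/2$. This event is independent of the chain. On it, since $k\le T$, the states $\varphi_1,\dots,\varphi_{T-1}$ include the first $n$ states of the chain.

**Step 4: The baseline pays for every simulation.** Suppose $t<T$ and the shadow process deleted fewer than $k$ rounds before round $t$. Apply Proposition 1 to those rounds together with $t$. This gives $\bar\pi_{\theta_{t+1}}(a)\ge u_a(\varphi_t)$. By Step 3 and (6),
$$
\mathbb E_{\mu^*}\sum_t\mathbf 1\{A_t=a\}\ \ge\ \frac12\,\mathbb E_{\mu^a}\sum_{i\le n}u_a(\theta_i)\ \ge\ \frac{c_0\log K}{8\delta^2}.
$$
This holds for every $a\in\mathcal A$ in the same environment $\mu^*$, where each such arm has gap $\Delta$. Hence
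$$
\mathcal R\ \ge\ \frac k{8T}\Big\lfloor\frac K2\Big\rfloor\frac{c_0T^2\log K}{8\cdot144\,\mathcal R^2},
$$
which is the required bound. ∎

## B Proofs for Section 5

### B.1 Proof of Proposition 2

Suppose inductively that the replayed state before round $t$ is $\tilde\theta^w_t$. If $X_t$ is not read in that state, the update depends only on the state, seed and weight. If it is read, then by (2) the baseline played $a(X_t)$. The logged reward is then $r_t(a(X_t))$, as in the online run with weights $w$. In both cases the next replayed state is $\tilde\theta^w_{t+1}$.

Now take a Bernoulli environment and a deleted set $S$ with $t=\max S$. The later replayed states follow the online recursion from $\theta^S_{t+1}(h)$. That recursion is driven by seeds and reward rows independent of $Z_{1:t}$, so it is conditionally a $P_\mu$-chain. ∎

### B.2 Parameters and concentration

The definitions (3) give
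$$
K\gamma=\frac Qb\le\frac1{24},\qquad\frac{T\ell}\gamma=Q^2,\qquad\gamma b^2=\frac{b^2}{Q^2}\,T\ell,\qquad Q=O\big(\sqrt{KT\ell}+(KkT\ell)^{1/3}\big). \tag{7}
$$
If $b>T$, then $b=120\sqrt{KT\ell}$ and $Q>T/25$, so the regret is trivially $O(Q)$. In the regret proofs we therefore assume $b\le T$.

We use Freedman's inequality [21] in the following form. If a martingale $E$ starts at zero and its increments have absolute value and conditional variance at most $1/g$, then
$$
\mathbb P\Big(\max_{u\le s}|E_u|\ge x\Big)\le2\exp\Big(-\frac{gx^2}{2s+2x/3}\Big). \tag{8}
$$
In a baseline run this applies to the centered versions of $N_m$ and $Y^\circ_m$, with $g=\xi(m)$.

### B.3 Proof of Theorem 2

Repeating the three update steps with unchanged counts has no effect, so the learner satisfies (1). We call an arm active in a round if it is active at the start of that round.

**Step 1: Exactness.** Suppose (2) fails for arm $a$. Then the baseline eliminated $a$ at the end of some round $\tau$, while after round $2\tau$ the perturbed run has neither halted nor eliminated $a$.

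For every arm $c$, choose $\beta_c$ in its baseline interval after round $\tau$, and $\beta'_c$ in its perturbed interval after round $2\tau$. Since $|n'(s)-s|\le k\le b$,
$$
|Y_c(s)-s\beta_c|\le b\quad(s\le\tau),\qquad|Y'_c(s)-s\beta'_c|\le2b\quad(s\le2\tau), \tag{9}
$$
whenever $c$ is active in round $s$ of the respective run. If $c$ is active in round $s\le\tau$ of both runs, then (4) and (9) give
$$
s|\beta_c-\beta'_c|\le6b. \tag{10}
$$

Let $d$ maximize $\beta'_d$. By (9), it never trails an active arm of the perturbed run by more than $4b$ through round $2\tau$, so it stays active. Let $c$ be the active arm with the largest baseline count in round $\tau$. By (9), $\tau(\beta_c-\beta_a)\ge30b$.

We claim that $\tau(\beta'_d-\beta_c)\ge-6b$. If $c$ is active in round $\tau$ of the perturbed run, this follows from (10). Otherwise that run eliminated $c$ in some round $s<\tau$. Then (9) gives $s(\beta'_d-\beta'_c)\ge28b$, and (10) gives $\beta'_d\ge\beta_c$. This proves the claim.

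Applying (10) to $a$, we obtain $\tau(\beta'_d-\beta'_a)\ge-6b+30b-6b=18b$. By (9),
$$
Y'_d(2\tau)-Y'_a(2\tau)\ge36b-4b=32b.
$$
The perturbed run therefore eliminates $a$ by the end of round $2\tau$, a contradiction.

**Step 2: The first large deviation.** Consider the baseline in environment $\mu$, with gaps $\Delta_a=\max_c\mu_c-\mu_a$. Let $\zeta$ be the first $s\le T$ at which some $|Y^\circ_a(s)-s\mu_a|$ or $|N_a(s)-s|$ exceeds $b$, with $\zeta=\infty$ if there is none. For $b\le s\le T$, (7) and (8) give
$$
\mathbb P(\zeta\le s)\le\exp\Big(\ell-\frac{3b^2T\ell}{8Q^2s}\Big)\le\exp\Big(-\frac{b^2T}{4Q^2s}\Big)\le\Big(\frac{Qs}{bT}\Big)^2. \tag{11}
$$
The last step uses $e^{-x}\le x^{-2}$ and $4Q\le b$.

After any round $s<\zeta$, the learner has not halted, because $\mu_a\in I_a$ and the audits pass. Moreover, every optimal arm is active, and every active arm satisfies $s\Delta_a<34b$.

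**Step 3: The cost of probing.** For $\Delta_a>0$, let $s_a=\lceil34b/\Delta_a\rceil\le35b/\Delta_a$. If $s_a\le T$ and $\zeta>s_a$, then $\tau_a\le s_a$. By (11), the expected number of rounds in which $a$ belongs to the probe set is at most
$$
2s_a+T\,\mathbb P(\zeta\le s_a)\le3s_a.
$$
The bound $3s_a$ is trivial if $s_a>T$. In each such round the seed equals $a$ with probability $\gamma$. Probing therefore costs at most $105K\gamma b=105Q$ in total.

**Step 4: The cost of greedy play.** Let $g_t$ be the gap of the greedy arm after round $t\ge1$. If $\zeta>t$, then $tg_t\le2\max_a|Y^\circ_a(t)-t\mu_a|$. By (8), for $0<y\le1$,
$$
\mathbb P(g_t\ge y,\ \zeta>t)\le e^{\ell-3\gamma ty^2/32}.
$$
Integrating gives $\mathbb E[g_t;\zeta>t]=O(\sqrt{\ell/(\gamma t)})$. These terms sum to $O(\sqrt{T\ell/\gamma})=O(Q)$.

If $\zeta\le t$, the greedy arm was active after round $\zeta-1$, so $g_t\le35b/\max\{\zeta,b\}$. By (11), these rounds contribute at most
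$$
35bT\Big(\frac{\mathbb P(\zeta\le T)}T+\int_b^T\frac{\mathbb P(\zeta\le s)}{s^2}\,ds\Big)\le\frac{70Q^2}b\le3Q.
$$
The first round costs at most one. The total regret is $O(Q)$, and (7) completes the proof. ∎

## C Proof of Theorem 3

The scores are nondecreasing in time and nonincreasing in $j$. Applying (5) with unchanged counts leaves them unchanged. Thus (5) holds in rounds of weight zero as well, and the learner satisfies (1).

**Step 1: Unread rewards do not affect the reading rule.** Define $\sigma^\circ$ by (5) with $Y^\circ$ in place of $Y$. Write $[x]_q$ for $x$ clipped to $[-q,q]$. We claim that, until the run halts,
$$
[\sigma_{a,j}(t)]_{j+2}=[\sigma^\circ_{a,j}(t)]_{j+2}. \tag{12}
$$

This holds at $t=0$. Assume it at time $t-1$. If a stream $(c,i)$ with $i>j$ is unread in round $t$, then both of its scores at time $t-1$ are at least $i+1\ge j+2$.

If this happens for some stream $(a,i)$, monotonicity makes both sides of (12) equal to $j+2$. Otherwise $Y_{a,i}(t)=Y^\circ_{a,i}(t)$ for all $i>j$, and we compare the terms of (5) one at a time.

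- If $(c,i)$ is unread, both versions of its term are at most $-(j+2)$.
- If $(c,i)$ is read, the first arguments of the minimum agree, and the second arguments agree after clipping.

Clipping commutes with maxima and minima, so (12) follows.

**Step 2: Exactness.** If either the baseline or the perturbed run has halted by time $t$, then (2) is immediate for round $t+1$. Otherwise (4) gives $|Y^{\circ\prime}_{a,i}(s)-Y^\circ_{a,i}(s)|\le3b_i$ for all $s\le t$. The first argument of each minimum in the recursion for $\sigma^\circ$ then changes by at most one. By induction, $|\sigma^{\circ\prime}_{a,j}(t)-\sigma^\circ_{a,j}(t)|\le1$.

Together with (12), this shows that $\sigma'_{a,j}(t)<j+1$ implies $\sigma_{a,j}(t)<j+2$. This is (2).

**Step 3: Which streams are read and probed.** Fix the reward table and consider the baseline. Define the cumulative reward, lag and largest past lag of an arm by
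$$
G_a(t)=\sum_{s\le t}r_s(a),\qquad\lambda_a(t)=\max_cG_c(t)-G_a(t),\qquad\Lambda_a(t)=\max_{s\le t}\lambda_a(s).
$$
Call $a$ a leader at $t$ if $\lambda_a(t)=0$. Let $H=\max\{\Lambda_a(t):\lambda_a(t)=0\}$ be the largest lag from which an arm recovers completely. Put $B_j=6Mb_j$, so that $B_J>T\ge H$.

Let $\mathcal E$ be the event that $|Y^\circ_{a,j}(t)-G_a(t)|\le b_j$ and $|N_{a,j}(t)-t|\le b_j$ for all $a,j,t$. By (7) and (8),
$$
\mathbb P(\mathcal E^c)\le4We^{-3\gamma b^2/(8T)}\le1/T.
$$
On $\mathcal E$ the learner never halts, and we claim that
$$
\Lambda_a(t)<B_j\ \Longrightarrow\ \sigma^\circ_{a,j}(t)\le-(J+2), \tag{13}
$$
$$
(a,j)\text{ is probed in round }t+1\ \Longrightarrow\ \lambda_a(t)\le3\max\{B_j,H\}. \tag{14}
$$
By (12), the conclusion of (13) implies that $(a,j)$ is read through round $t+1$.

For (13), a score above $-(J+2)$ requires $Y^\circ_{c,i}(s)-Y^\circ_{a,i}(s)>6b_i(J+4)$ for some $c$, some $i>j$ and some $s\le t$. On $\mathcal E$, this gives $\lambda_a(s)>6b_i(J+3)=3Mb_i\ge B_j$.

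For (14), the cases $j=J$ and $t=0$ are trivial. Otherwise let $i$ be the least level above $j$ with $B_i>H$, so that $B_i\le2\max\{B_j,H\}$. Let $c$ be a leader at $t$. Since $\Lambda_c(t-1)\le H$, (13) gives $-\sigma^\circ_{c,i}(t-1)\ge J+2$. Probing implies $\sigma^\circ_{a,j}(t)<J+2$, so (5) forces
$$
Y^\circ_{c,i}(t)-Y^\circ_{a,i}(t)<6b_i(M+J+2).
$$
Hence $\lambda_a(t)<6b_i(M+J+3)=\frac32B_i$, which proves (14).

**Step 4: A deterministic sequence of comparators.** Let $(a^*,t^*)$ attain $H$. We partition the rounds into intervals, working backward from $t=T$.

At an endpoint $t>0$, choose a leader $a$, taking $a=a^*$ if $t=t^*$. Let $j$ be the least level with $B_j>\Lambda_a(t)$. If $j=0$, put $s=0$. Otherwise choose $s<t$ with $\lambda_a(s)=\Lambda_a(t)$. If $s<t^*<t$, replace $s$ by $t^*$ and call the interval *cut*. Assign stream $(a,j)$ to $(s,t]$ and continue from $s$.

Give this interval the charge $3Q2^j-\frac34\lambda_a(s)$. If $j\ge1$, then $2^j\le2\Lambda_a(t)/B_0$, so $3Q2^j\le\Lambda_a(t)/4$. The charges are therefore bounded as follows.

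- An uncut interval with $j\ge1$ has charge at most $-\Lambda_a(t)/2$.
- At most one interval is cut. If it has $j\ge1$, its charge is at most $H/4$.
- At most two intervals have $j=0$, and each has charge at most $3Q$.

If $H<B_0$, every interval has $j=0$. If $H\ge B_0$, the interval ending at $t^*$ is uncut and has charge at most $-H/2$. Hence
$$
\text{total charge}\ \le\ 6Q-\tfrac14H\,\mathbf 1\{H\ge B_0\}. \tag{15}
$$
Let $m_t$ be the stream assigned to round $t$, and let $\Gamma$ be the sum of $3Q2^j$ over the intervals. Both depend only on the reward table. On $\mathcal E$, (13) shows that $m_t$ is read in round $t$.

**Step 5: Decomposing the regret.** Put $d_t(a)=\lambda_a(t)-\lambda_a(t-1)\in[-1,1]$, and write $d_t(m)=d_t(a(m))$. The regret equals $\mathbb E\sum_td_t(A_t)=\mathbb E[L_1+L_2]$, where
$$
L_1=\sum_t\Big(\sum_{m\text{ probed in round }t}\xi(m)d_t(m)+\alpha_td_t(m_t)\Big),
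\qquad
L_2=\sum_t\alpha_t\big(\langle p_t,d_t\rangle-d_t(m_t)\big).
$$

On $\mathcal E$, each stream $(a,j)$ is probed during an initial segment of rounds. Its sum of $d_t(a)$ telescopes, and by (14) it is at most $1+3B_j+3H\le4B_j+3H$. The probing part of $L_1$ is therefore at most $4W\gamma B_0+6K\gamma H$.

Also on $\mathcal E$, the sequence $\alpha_t$ is nondecreasing and at least $1-2K\gamma\ge3/4$. On an interval $(s,t]$ of the partition we have $\lambda_a(t)=0$. Summation by parts gives
$$
\sum_{u=s+1}^t\alpha_ud_u(a)=-\alpha_{s+1}\lambda_a(s)-\sum_{u=s+1}^{t-1}(\alpha_{u+1}-\alpha_u)\lambda_a(u)\le-\tfrac34\lambda_a(s).
$$

We now apply (15). If $H\ge B_0$, its negative term cancels $6K\gamma H\le H/4$. Otherwise $6K\gamma H\le3W\gamma B_0$. In either case $L_1+\Gamma\le7W\gamma B_0+6Q$ on $\mathcal E$. Since $|L_1|\le T$ always, $\Gamma$ is deterministic and $\mathbb P(\mathcal E^c)\le1/T$,
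$$
\mathbb EL_1+\Gamma\le7W\gamma B_0+6Q+2. \tag{16}
$$

**Step 6: Mirror descent.** For $v\in\mathcal P$, first-order optimality gives
$$
\langle p_{t+1}-v,\hat c_t\rangle\le\mathcal D(v,p_t)-\mathcal D(v,p_{t+1})-\mathcal D(p_{t+1},p_t).
$$
Maximizing $\langle p_t-p,\hat c_t\rangle-\mathcal D(p,p_t)$ over positive vectors $p$, and using $e^{-x}-1+x\le x^2/2$ for $x\ge0$, we obtain
$$
\langle p_t-v,\hat c_t\rangle\le\mathcal D(v,p_t)-\mathcal D(v,p_{t+1})+\tfrac12\sum_m\eta_mp_{t,m}\hat c_t(m)^2.
$$
Since $\eta_m/\xi(m)=\ell/(Q\gamma)$ for every stream, the last terms have total expectation at most $T\ell/(2Q\gamma)=Q/2$.

Let $\Phi(p)=\sum_mp_m/\eta_m$. For $m=(a,j)$, the inequality $2^J\le2T$ gives $\Phi(v^m)\le3Q2^j/\ell$. All entries of every $p_t$ are at least $e^{-\ell}$. Hence, on an interval $(s,t]$ assigned to $m$,
$$
\mathcal D(v^m,p_{s+1})-\mathcal D(v^m,p_{t+1})\le3Q2^j+\Phi(p_{s+1})-\Phi(p_{t+1}).
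$$
The $\Phi$ terms telescope across intervals, and $\Phi(p_1)\le3Q/\ell\le3Q/2$. Therefore
$$
\mathbb E\sum_t\langle p_t-v^{m_t},\hat c_t\rangle\le\Gamma+2Q.
$$

The conditional mean of $\hat c_t(m)$ lies between $\alpha_t(1-r_t(a(m)))$ and $1$, and equals the former when $m$ is read. Replacing $v^{m_t}$ by $e_{m_t}$ thus costs at most one in total expectation. Rounds in which $m_t$ is unread cost at most $T\,\mathbb P(\mathcal E^c)\le1$. Finally, $d_t(a)$ and $1-r_t(a)$ differ by a quantity that does not depend on $a$. It follows that $\mathbb EL_2\le\Gamma+2Q+2$.

Combining this with (16), the regret is at most
$$
7W\gamma B_0+8Q+4=42M(J+1)Q+8Q+4=O(Q\log^2T).
$$
Since $K\le T$, we have $\ell=O(\log T)$, and (7) gives the stated bound. ∎
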